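# Sharp Revenue Bounds for Finite-Category Auctions with Private Priors and Costly Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the revenue lost when bidders in a two-stage auction report their valuation priors exactly but report their learning costs through $m$ common categories, with incentive compatibility kept exact. Ozbek [2026] shows that equal categories lose $O(1/m)$ in each fixed environment with finitely many priors and experiments. We determine how the loss depends on the priors. For finite prior and experiment sets and cost densities of bounded variation, categories of length at most $\delta$ lose $O\big((\delta\sum_j\min\{1,\delta/h_j\})^{1/2}\big)$, where the $h_j$ are the gaps between consecutive priors. An explicit family of environments shows that this bound is sharp. With two bidders, uniform costs, normalized payoffs and $N\ge5$ priors, the worst-case loss from $m$ equal categories is of order $\min\{1,\sqrt{N/m}\}$. One fixed four-prior environment loses order $1/m$ for every odd $m$. With infinitely many priors the loss need not vanish, and the best finite partition can retain an arbitrarily small fraction of optimal revenue.

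## 1 Introduction

A seller who arranges due diligence for her bidders may ask each of them to place the cost of investigating in one of several brackets. Brackets simplify the auction and make it computable. The seller then needs to know how many brackets to offer, and whether the answer depends on what else bidders privately know.

We study this question in the model of Ozbek [2026]. Each bidder has a binary value, a private prior $s$ and a private learning-cost scale $r$. The seller assigns experiments and then allocates one object. For finitely many priors and experiments, Ozbek partitions the cost interval into cells of length at most $\delta$. He obtains a linear program whose solutions are exactly incentive compatible and lose $O(\delta)$ in revenue. Tracking the constant in his proof gives order $\delta/h^2$, where $h$ is the smallest distance between priors. He gives no lower bound, and lists approximation with a continuum of priors as an extension.

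The difficulty is that common categories constrain incentives across priors. An optimal auction may stop a bidder's learning at a cost threshold that moves with her prior. Under common categories, all cost types in a cell must prefer the same contract, including those at both ends of the cell. If two nearby priors receive different amounts of learning, their contracts must then also differ substantially in how payoffs respond to the prior. These differences accumulate across priors and raise information rents.

Our first contribution is an upper bound that measures this accumulation. If the prior and experiment sets are finite and the cost density has bounded variation, then
$$
\text{revenue loss}=O\Big(\sqrt{\delta\,\Phi_\delta}\Big),\qquad \Phi_\delta=\sum_j\min\Big\{1,\frac{\delta}{h_j}\Big\},
$$
where the $h_j$ are the gaps between consecutive priors. The implied constant does not depend on the prior distribution. The bound improves $\delta/h^2$ to $\delta/h$. It also gives $O(\sqrt{N\delta})$ for $N$ priors, however close they are.

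Our second and main contribution is a matching lower bound. We solve a family of two-bidder environments with uniform costs, three experiments, three fixed priors and an arbitrary set of further priors in $[1/3,5/12]$. For every finite set of at least two further priors, the displayed order, capped at one, is attained by equal partitions at every scale. The worst-case loss with $N\ge5$ priors and $m$ equal categories is therefore of order $\min\{1,\sqrt{N/m}\}$. A four-prior member of the family shows that the linear rate for a fixed environment cannot be improved. Every member with infinitely many priors loses a constant amount under every finite partition.

The constants in this family are small. A separate example, with a continuum of priors and a choice between no learning and perfect learning, shows that categories can forfeit almost all revenue.

Our analysis relates to work on limited communication. Blumrosen, Nisan, and Segal [2007] and Bergemann, Yeh, and Zhang [2021] obtain losses of order $1/m^2$ for well-chosen messages in regular one-dimensional problems. The latter also treat multidimensional menus, whose cells are not restricted to a common grid. Yin [2026] proves a sharp quadratic rate for a different grid program in multi-item auctions with uniform values. The closest geometric precedent is Choné and Le Meur [2001], who show that convex piecewise linear functions on many refining meshes fail to approximate some convex functions. Our obstruction is of the same kind. We quantify it and show that it binds at an optimal auction.

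The proofs use convexity of indirect utility [Rochet 1987] and dual revenue bounds [Myerson 1981; Cai, Devanur, and Weinberg 2016]. They also use surrogate reports [Hartline and Lucier 2010; Daskalakis and Weinberg 2012]; see Brustle, Cai, and Daskalakis [2020] for related robustness results in total variation. Cell averaging, mixing with a strict benchmark, and rent-adjusted scores for this model come from Ozbek [2026].

Section 2 describes the model. Sections 3 and 4 give the upper and lower bounds. Section 5 presents the two-experiment illustration, and Section 6 concludes. The Appendix contains the proofs, and the Supplementary Appendix verifies the illustration.

## 2 Environment and mechanisms

### 2.1 Types and signal technologies

One object is sold to $n\ge2$ risk-neutral bidders with values $V_i\in\{a,b\}$, where $0\le a<b$. Bidder $i$ knows her prior $s_i=\Pr(V_i=b)$ and her cost scale $r_i\in[0,1]$. Types are i.i.d. with law $F_s\times F_r$, and values and signals are independent across bidders given types and experiments. The density $f_r$ is continuous and positive on $[0,1]$. Write $\mathcal S=\operatorname{supp}F_s$ and $\Theta=\mathcal S\times[0,1]$.

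The experiment menu $\Pi$ and the signal set $Y$ are finite throughout. Experiment $\pi$ costs the bidder $r_iC(\pi)$, where $0\le C(\pi)\le\bar C$. The menu contains a free uninformative experiment $\pi^0$. Put
$$
m_s^\pi(y)=(1-s)\pi(y\mid a)+s\pi(y\mid b),\qquad n_s^\pi(y)=a(1-s)\pi(y\mid a)+bs\pi(y\mid b).
$$

### 2.2 Admissible mechanisms and interim contracts

Bidders report types, and the seller draws an experiment profile. Each bidder must conduct her experiment, sees only that experiment and its signal, and reports a signal label. Allocations and signed payments may depend on all reports and experiments. Rules are Borel, and payments are integrable under truthful play and under every unilateral deviation.

Against truthful opponents, a type report $\theta$ gives bidder $i$ a *contract* $o_i(\theta)=(\gamma_\pi,\xi_{\pi y},\zeta_{\pi y})$. Here $\gamma_\pi$ is the probability that she is assigned $\pi$. The numbers $\xi_{\pi y}$ and $\zeta_{\pi y}$ are $\gamma_\pi$ times her expected allocation and payment when she is assigned $\pi$ and reports $y$. The *null contract* assigns $\pi^0$ with no allocation or payment. For a reporting plan $\tau:\Pi\times Y\to Y$, define
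$$
A_s^\tau(o)=\sum_{\pi,y}\big[n_s^\pi(y)\xi_{\pi,\tau(\pi,y)}-m_s^\pi(y)\zeta_{\pi,\tau(\pi,y)}\big],\qquad q(o)=\sum_\pi\gamma_\pi C(\pi).
$$
We omit $\tau$ for truthful signal reporting. The gross payoff $A_s^\tau(o)$ is affine in $s$ and linear in $o$. Let
$$
U_i(s,r)=\sup_{\theta\in\Theta,\ \tau}\big[A_s^\tau(o_i(\theta))-r\,q(o_i(\theta))\big].\tag{2.1}
$$
This convex function is also defined at priors outside $\mathcal S$.

A mechanism is *admissible* if, at every $(s,r)\in\Theta$, truthful reporting in both stages attains (2.1) and $U_i(s,r)\ge0$. These conditions are dynamic Bayesian incentive compatibility and interim individual rationality. They imply the envelope formula
$$
U_i(s,r)=U_i(s,1)+\int_r^1q(o_i(s,t))\,dt\qquad(s\in\mathcal S).\tag{2.2}
$$
Let $R^*\in[0,b]$ be the supremum of revenue $\operatorname{Rev}(M)$ over admissible mechanisms. Ozbek [2026, Lemma 2] shows that this supremum is unchanged if payments are bounded in absolute value by $B_0=5b+2\bar C$.

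### 2.3 Finite-category mechanisms

A partition $\mathcal I$ has endpoints $0=t_0<\dots<t_m=1$ and cells $I_1=[0,t_1]$ and $I_k=(t_{k-1},t_k]$ for $k\ge2$. A *category mechanism* is an admissible mechanism that depends on each cost report only through its cell. Priors are reported exactly.

Let $R(\mathcal I)$ be the supremum of revenue over category mechanisms, and write $R_m$ when the $m$ cells have equal length. For finite $\mathcal S$, $R(\mathcal I)$ is the value of the program $\mathrm{LP}_m(B_0)$ in Ozbek [2026, Theorem 2 and Appendix A.5].

## 3 Revenue loss and the spacing of priors

For a finite set $\mathcal S=\{s_1<\dots<s_N\}$ with $N\ge2$, put
$$
h_j=s_{j+1}-s_j,\qquad \Phi_\delta(\mathcal S)=\sum_{j=1}^{N-1}\min\{1,\delta/h_j\}.
$$
Let $v_f$ be the total variation of $f_r$, extended by zero to the real line. Uniform costs have $v_f=2$.

**Theorem 1.** *Suppose $2\le|\mathcal S|<\infty$ and $v_f<\infty$. If every cell of $\mathcal I$ has length at most $\delta\le1$, then*
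$$
R^*-R(\mathcal I)\le n\,(11b+4\bar C)\Big(v_f+\frac{5b}{b-a}\Big)\sqrt{\delta\,\Phi_\delta(\mathcal S)}.
$$

The proof first smooths a mechanism over a cost window of width $w$, at a revenue cost of order $w$. After averaging within cells, the gain from a false prior report is of order $(\delta/w)\min\{\delta,|s-s'|\}$. A benchmark fitted to the gaps removes these gains at a cost of order $\delta\Phi_\delta/w$. Balancing the two costs gives the theorem.

## 4 Sharpness and nonconvergence

### 4.1 A family of environments

Let $n=2$, $a=0$, $b=1$ and $Y=\{0,1,2\}$, with uniform costs. Fix
$$
\alpha=10^{-3},\qquad c=10^{-6},\qquad \mu=10^{-9},\qquad \lambda=(1-\mu)/4.
$$
The menu consists of $\pi^0$, a free noisy test $\pi^{\mathrm f}$, and a costly certification $\pi^{\mathrm c}$:
$$
\begin{array}{c|ccc}
&\pi(\cdot\mid V=1)&\pi(\cdot\mid V=0)&C(\pi)\\\hline
\pi^0&(0,1,0)&(0,1,0)&0\\
\pi^{\mathrm f}&(0,\tfrac12,\tfrac12)&(\tfrac13,\tfrac12,\tfrac16)&0\\
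\pi^{\mathrm c}&(0,1-\alpha,\alpha)&(0,1,0)&c
\end{array}
$$
Signal $2$ of $\pi^{\mathrm c}$, which we call a *certificate*, proves that the value is high.

The priors $L=1/4$, $H=1/2$ and $T=3/4$ have probabilities $\lambda$, $\lambda$ and $2\lambda$. With the remaining probability $\mu$, the prior is *intermediate* and is drawn from an arbitrary distribution $G$ on $[1/3,5/12]$. Call this environment $\mathcal E(G)$ and write $\mathcal T=\operatorname{supp}G$. Define
$$
U^*(s,r)=c\max\{1-r,\ 4s-1\}\qquad\text{on }[L,H]\times[0,1].
$$

**Proposition 1.** *For every $G$, the environment $\mathcal E(G)$ has an optimal mechanism that uses cost reports only to determine whether an intermediate type satisfies $r\le2-4s$. Moreover, every admissible $M$ satisfies*
$$
R^*-\operatorname{Rev}(M)\ge\frac1{60}\sum_{i=1}^2\ \sup_{[L,H]\times[0,1]}|U_i-U^*|.
$$

The optimal learning threshold is thus a straight line from $(L,1)$ to $(H,0)$. Any departure from the associated utilities has a first-order revenue cost, uniformly in $G$.

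### 4.2 Matching lower bounds

Put $\sigma=4s-1$ and divide utilities by $c$, so that $U^*$ becomes $\max\{1-r,\sigma\}$. In a category mechanism, one contract is optimal on an entire cell. The next lemma limits how closely such a mechanism can reproduce the diagonal threshold.

**Lemma 1.** *Let $u$ be convex on $[0,1]^2$, let $\eta=\sup|u(\sigma,r)-\max\{1-r,\sigma\}|$, and let $\Sigma\subseteq[1/3,2/3]$. Suppose that, for every $\sigma\in\Sigma$ and $k\le m$, some affine minorant of $u$ equals $u$ on $\{\sigma\}\times[t_{k-1},t_k]$.*

*(a) For every $\sigma\in\Sigma$, some endpoint $t_k$ lies within $4\eta$ of $1-\sigma$.*

*(b) If $|\Sigma|\ge2m+1$, then $\eta\ge1/36$.*

*(c) Suppose $\Sigma$ is finite and all cells have length $\delta\le1/24$. Call a gap $h$ between consecutive points of $\Sigma$ nonresonant if $|h/\delta-l|\ge1/8$ for every integer $l\ge1$. Let $\Phi'$ be the sum of $\min\{1,\delta/h\}$ over nonresonant gaps. Then*
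$$
\eta\ge\min\{1/96,\ 10^{-5}\sqrt{\delta\Phi'}\}.
$$

Proposition 1 converts these estimates into revenue losses. Below, $\kappa>0$ denotes an absolute constant.

**Theorem 2.** *The following hold in $\mathcal E(G)$.*

*(i) If $2\le|\mathcal T|<\infty$, then for every integer $m_0\ge24$ some $m\in[m_0,3m_0)$ satisfies*
$$
R^*-R_m\ge\kappa\min\Big\{1,\sqrt{\Phi_{1/m}(\mathcal S)/m}\Big\}.
$$

*(ii) If $\mathcal T=\{3/8\}$, then $R^*-R_m\ge\kappa/m$ for every odd $m$.*

Part (i) matches Theorem 1 for every arrangement of the intermediate priors. Some choice of $m$ is needed, because the loss is zero whenever every threshold $2-4s$ is a cell endpoint. Part (ii) shows that the linear rate in Ozbek's Theorem 2 cannot be replaced by $o(\delta)$. The worst-case rates hold for every $m$.

**Corollary 1.** *Consider two-bidder environments with $a=0$, $b=1$, $\bar C\le1$, uniform costs and $2\le|\mathcal S|<\infty$. For every $m\ge1$, up to absolute constant factors, the supremum of $R^*-R_m$ is*

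*(i) $\min\{1,\sqrt{N/m}\}$ over environments with $N$ priors, for each $N\ge5$;*

*(ii) $\min\{1,1/(mh)\}$ over environments whose priors are at least $h$ apart, for each $0<h\le1/18$.*

In this class, guaranteeing a small loss $\varepsilon$ with $N\ge5$ priors takes order $N/\varepsilon^2$ equal categories.

### 4.3 Freely chosen categories

A seller who knows the environment can fit the partition to it. She may still need a number of categories proportional to the number of priors.

**Theorem 3.** *In $\mathcal E(G)$, if $|\mathcal T|\le m-1$, some partition with $m$ cells has $R(\mathcal I)=R^*$. If $|\mathcal T|\ge2m+1$, every partition with $m$ cells has $R^*-R(\mathcal I)\ge\kappa$. In particular, if $\mathcal T$ is infinite, every finite partition loses at least $\kappa$.*

Finite prior support therefore cannot be dropped from the convergence theorem, even in favor of countable support.

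## 5 Economic implications: a two-experiment illustration

Consider two bidders with values in $\{0,1\}$ and uniform costs, and fix $\beta\ge4$. A bidder either learns nothing or learns her value perfectly at base cost $e^{-\beta}$. Priors are supported on $[e^{-2\beta},1/2]$, with $\Pr(s\ge x)=e^{-2\beta}/x$ on that interval.

**Proposition 2.** *In this environment, every finite partition satisfies $R(\mathcal I)\le(16/\beta)R^*$.*

With an interval of priors, exact incentives force the probability of learning within a cost cell to be the same for all priors. The seller cannot then direct learning toward optimistic bidders. She does much better by letting one bidder inspect the object at her own expense and afterwards buy it for $1/2$. That offer has a cost threshold that moves with the prior, which no finite common partition can express.

## 6 Conclusion

The worst-case accuracy of cost categories depends on how closely the priors are spaced. For finite supports and cost densities of bounded variation, the loss is at most of order $\sqrt{\delta\Phi_\delta}$, and an explicit two-bidder family attains this order. The linear rate is optimal for fixed environments, but it is not uniform over environments with five priors. With infinitely many priors, convergence can fail.

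These lower bounds concern exact incentive compatibility with a partition shared by all priors. They do not apply to categories that vary with the reported prior. We have not determined the worst case for fewer than five priors or for cost densities of unbounded variation.

## Appendix A. Proofs

### A.1 The upper bound

*Proof of Theorem 1.* Fix an admissible $M$ with payments bounded by $B_0$. Put $\ell=b+2B_0=11b+4\bar C$, $\Phi=\Phi_\delta(\mathcal S)$ and $w=\sqrt{\delta\Phi}$. Since $\Phi\ge\delta$, we have $w\ge\delta$. Steps 1 and 2 treat one bidder and omit her index.

*Step 1: smoothing.* Relabeling a contract by $\tau$ means replacing $(\xi_{\pi y},\zeta_{\pi y})$ by $(\xi_{\pi,\tau(\pi,y)},\zeta_{\pi,\tau(\pi,y)})$. Let $\mathcal K$ be the closure of the set consisting of the null contract and all relabelings of the bidder's contracts. It is compact and closed under relabeling.

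On $\Theta$, the contract $o(s,r)$ maximizes $A_s(o)-rq(o)$ over $\mathcal K$. For $s\in\mathcal S$ and $r>1$, let $o(s,r)$ be a Borel selection of maximizers and let $U(s,r)\ge0$ be the maximum. Conditional on either value, gross payoffs lie in $[-B_0,b+B_0]$. Hence $U$ is $\ell$-Lipschitz in $s$. It is convex and $\bar C$-Lipschitz in $r$, with subgradient $-q(o(s,r))$.

Let $z$ be uniform on $[0,w]$. Define $\tilde o(s,t)$ as the contract $E[o(s,t+z)]$ with an added fee $E[z\,q(o(s,t+z))]\ge0$. Put $\tilde q=q(\tilde o)$ and $\tilde U(s,r)=E[U(s,r+z)]$. Averaging the incentive constraints at costs shifted by $z$ gives
$$
A_{s'}^\tau(\tilde o(s,t))-r\,\tilde q(s,t)\le\tilde U(s',r),\tag{A.1}
$$
with equality under truthful reporting. Moreover,
$$
\partial_r\tilde U(s,r)=-\tilde q(s,r)=\frac{U(s,r+w)-U(s,r)}{w}.
$$
Thus $\tilde q(s,\cdot)$ is $(\bar C/w)$-Lipschitz, and $\tilde U(s',\cdot)-\tilde U(s,\cdot)$ is $(2\ell|s-s'|/w)$-Lipschitz.

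*Step 2: averaging within cells.* Average $\tilde o(s,t)$ uniformly over $t\in I_k$. As a function of $r$, the truthful payoff is then an average of tangents to $u:=\tilde U(s,\cdot)$. It is parallel to the chord of $u$ over $I_k$ and lies below that chord by at most $\bar C\delta^2/w$. Pay the difference as a rebate, and call the resulting contract $\hat o(s,k)$. Truthful utility is now the piecewise linear interpolant of $u$, which is nonnegative.

We claim that type $(s',r)$ gains at most
$$
\frac{2\ell\delta}{w}\min\{\delta,|s-s'|\}\tag{A.2}
$$
by choosing $\hat o(s,k)$ and any plan $\tau$. The gain is affine in $r$ on each cell, so we may take $r$ to be a partition endpoint. By (A.1), the gain is then at most the rebate, and hence at most $2\ell\delta^2/w$.

For the other bound, put $d=\tilde U(s',\cdot)-u$ and
$$
\Delta(t)=A_{s'}^\tau(\tilde o(s,t))-A_s(\tilde o(s,t)).
$$
Let $e$ be the endpoint of $I_k$ nearest to $r$, and put $x=r-e$. For $t\in I_k$, inequality (A.1) at the true cost $t+x\in[0,1]$ reads
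$$
\Delta(t)+u(t)-x\,\tilde q(s,t)\le u(t+x)+d(t+x).
$$
Convexity and the choice of $e$ give $u(t+x)-u(t)\le u(r)-u(e)$. Also $|t+x-r|\le\delta$. Therefore
$$
\Delta(t)+u(e)-x\,\tilde q(s,t)\le\tilde U(s',r)+\frac{2\ell\delta}{w}|s-s'|.
$$
The average of the left side over $I_k$ is the deviation payoff. This proves (A.2).

*Step 3: joint feasibility.* Apart from its fee and rebate, $\hat o_i(s,k)$ equals $E[o_i(s,r')]$, where the surrogate cost $r'$ is the sum of independent uniform draws from $I_k$ and $[0,w]$. Under truthful reporting, $r'$ is independent of $s$. Its density $f'$ is obtained by averaging $f_r$ on cells and convolving with the uniform law on $[0,w]$. Hence
$$
\epsilon:=\tfrac12\|f'-f_r\|_1\le\tfrac12v_f(\delta+w)\le v_fw.
$$

The seller privately and independently classifies the bidders. With probability $\epsilon/(1+\epsilon)$, a bidder is *idle* and receives a surrogate cost with density $(f_r-f')_+/\epsilon$. Otherwise her surrogate $r'$ is drawn as above. She is then *regular* with probability $\min\{1,f_r(r')/f'(r')\}$ and *exceptional* with the remaining probability. The seller proceeds as follows.

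- If nobody is exceptional, she runs $M$ on the reported priors and surrogate costs. She simulates the signals of idle bidders, who actually receive the null contract.
- If only bidder $i$ is exceptional, that bidder receives $o_i(s,r')$ and the others receive the null contract.
- Otherwise everyone receives the null contract.

For a truthful opponent, the surrogate cost on the nonexceptional event has subprobability density
$$
\frac{\min\{f_r,f'\}+(f_r-f')_+}{1+\epsilon}=\frac{f_r}{1+\epsilon}.
$$
So a bidder who is not idle receives the interim contract $o_i(s,r')$ conditional on no opponent being exceptional. Put $\vartheta=(1+\epsilon)^{-n}$ and apply $\vartheta$ times the fees and rebates. Report $(s,k)$ now gives the mixture of $\hat o_i(s,k)$ and the null contract with weights $\vartheta$ and $1-\vartheta$. Averaging out the seller's private draws, given reports and assigned experiments, produces rules of the form in Section 2.2 with these contracts.

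Participation and the bound (A.2) survive this scaling. Expected payments under contracts in $\mathcal K$ lie in $[-B_0,B_0]$, so revenue is at least
$$
\vartheta\big[\operatorname{Rev}(M)-n(2\epsilon B_0+\bar C\delta^2/w)\big].
$$

*Step 4: restoring exact incentives.* Put $\omega_l=\min\{1,\delta/h_l\}/(n\Phi)$. Consider a benchmark without learning. A bidder who reports $s_j$ wins with probability $\sum_{l<j}\omega_l\le1/n$ and pays
$$
\sum_{l<j}\omega_l\Big[a+(b-a)\frac{s_l+s_{l+1}}2\Big].
$$
Revenue and truthful utility are nonnegative. Misreporting $s'$ as $s$ loses at least $(b-a)\omega_lh_l/2$ for each gap between them. The total loss is therefore at least
$$
\frac{b-a}{2n\Phi}\min\{\delta,|s-s'|\}.
$$

Mix the mechanism of Step 3 and this benchmark in proportions $1:\chi$, where $\chi=4n\ell w/(b-a)$. Since $w^2=\delta\Phi$, the benchmark's loss offsets (A.2). The mixture is a category mechanism.

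Finally, $\vartheta/(1+\chi)\ge1-n\epsilon-\chi$ and $R^*\le b$. Letting $\operatorname{Rev}(M)\to R^*$ gives
$$
R^*-R(\mathcal I)\le b(n\epsilon+\chi)+n\Big(2\epsilon B_0+\frac{\bar C\delta^2}{w}\Big)\le n\ell w\Big(v_f+\frac{5b}{b-a}\Big).\qquad\square
$$

### A.2 The optimal mechanism and its stability

*Proof of Proposition 1.* Assign a *score* $\varphi\in[0,1]$ to each prior, experiment and signal. A certificate has score $1$. The other scores are as follows.

- At prior $T$, the score is the posterior value.
- At prior $H$, it is $3/8$ after signal $2$ of $\pi^{\mathrm f}$, zero after the other signals of $\pi^{\mathrm f}$, and $1/11$ after signal $1$ of $\pi^0$ or $\pi^{\mathrm c}$.
- At priors below $H$, it is zero.

On the $\pi^{\mathrm f}$ branch of a contract, use the increments $x_0=\xi_0$, $x_1=\xi_1-\xi_0$ and $x_2=\xi_2-\xi_1$. Define $p_0,p_1,p_2$ from $\zeta$ in the same way. Let plan $\flat$ report $(0,1,1)$ and plan $\natural$ report $(0,0,1)$ after signals $(0,1,2)$ of $\pi^{\mathrm f}$. Both plans are truthful under the other experiments. The contributions of the $\pi^{\mathrm f}$ branch to gross payoffs are
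$$
\begin{aligned}
A_s^\flat&=sx_0-p_0+sx_1-\tfrac{2+s}{3}p_1,\\
A_s&=A_s^\flat+\tfrac s2x_2-\tfrac{1+2s}{6}p_2,\\
A_s^\natural&=sx_0-p_0+\tfrac s2x_1-\tfrac{1+2s}{6}p_1.
\end{aligned}\tag{A.3}
$$
The posteriors on this branch are $0$, $s$ and $3s/(1+2s)$. Write $\sigma=4s-1$ and $r_s=1-\sigma$.

*Step 1: a candidate $M^\ast$.* Assign $\pi^{\mathrm c}$ to prior $L$ and to intermediate types with $r\le r_s$. Assign $\pi^{\mathrm f}$ to everyone else. Under $\pi^{\mathrm c}$, read label $0$ as label $1$. Allocate to the highest positive reported score, splitting ties evenly.

A truthful opponent has score zero with probability at least $\lambda(1-\alpha/4)+2\lambda/3>1/3$. When both scores are zero, use a lottery that produces the following interim winning probabilities: $48c/11$ for prior $H$ with label $1$, $12c$ for an intermediate bidder with $\pi^{\mathrm f}$ and label $2$, and zero in every other zero-score case. This is feasible because $72c<1$.

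Let $1/3\le\omega\le\omega'\le\omega''$ be the interim winning probabilities of the scores $3/8$, $3/4$ and $9/10$. Put $\rho=2c+(\omega-48c/11)/16\ge1/48$.

Payments depend only on own reports. A bidder assigned $\pi^{\mathrm c}$ receives the subsidy $c$ and pays her interim winning probability if she reports a certificate. Truthful signal reporting is optimal in this contract and gives gross payoff $c$ at every prior. The other three contracts have $x_0=0$ and
$$
\begin{array}{c|ccccc|c}
\text{report}&p_0&x_1&p_1&x_2&p_2&\text{best payoff at }s\in[L,H]\\\hline
\text{intermediate}&0&0&0&12c&x_2/2&c\sigma\\
H&3c/11&48c/11&x_1/4&\omega-x_1&3x_2/4&c\sigma\\
T&3\omega'/4-\rho&\omega'&0&\omega''-\omega'&9x_2/10&\rho-\omega'(T-s)
\end{array}
$$
The unit prices $p_j/x_j$ of the nonzero increments increase within each row. A bidder therefore optimally takes the increments whose unit price is at most her posterior. This gives the last column, and it shows that truthful signal reporting is optimal at each contract's own prior.

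For $s\in[L,H]$, the $T$ contract gives a negative payoff. The best available payoff is thus $U^*(s,r)$, and truthful reporting attains it. Prior $T$ obtains $\rho$ from her own contract and from the $H$ contract, with truthful signal reports optimal in both. She obtains at most $12c<\rho$ from the others. Hence $M^*$ is admissible.

*Step 2: inequalities for one contract.* Consider a contract in which truthful signal reporting is optimal at prior $s$. Let $X$ be the winning probability conditional on $V=1$, and let $Z$ be the part of $X$ that does not follow a certificate. Let $g$ be the slope of the affine map $s'\mapsto A_{s'}$. Let $W$ be the expectation of score times allocation.

The expected payment is $sX-A_s$. We have $sX=W$ at prior $T$, and $sX=W+sZ$ at priors below $H$. For $s\le H$, we claim that
$$
0\le Z\le2g,\qquad Z\le\tfrac32g+2(A_L^\flat-A_L).\tag{A.4}
$$
It suffices to check each branch. Under $\pi^0$, $Z=g=\xi_1$. Under $\pi^{\mathrm c}$, optimality of reporting a certificate gives
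$$
g=\xi_1+\alpha[(\xi_2-\zeta_2)-(\xi_1-\zeta_1)]\ge\xi_1\ge Z.
$$
On these two branches $A_L^\flat=A_L$. Under $\pi^{\mathrm f}$, the constraints between adjacent signals give $x_1,x_2\ge0$, $p_1\le x_1/2$ and $p_2\le3x_2/4$. In addition,
$$
Z=X=x_0+x_1+\tfrac12x_2,\qquad g=X-\tfrac13(p_1+p_2),\qquad A_L^\flat-A_L=\tfrac14p_2-\tfrac18x_2.
$$
Substitution proves (A.4).

For $s=H$, we claim that
$$
\mathcal L:=\tfrac12X-2(A_T-A_H)+\tfrac1{11}(A_H-A_L^\flat)+\tfrac3{11}(A_H-A_L^\natural)+\tfrac3{22}(A_H-A_H^\flat)\le W.\tag{A.5}
$$
Under $\pi^{\mathrm f}$, the payments cancel by (A.3), leaving
$$
\mathcal L=\tfrac1{11}x_0+\tfrac18(x_1+x_2)\le\tfrac18\xi_2=W.
$$
On the other branches $\mathcal L=\frac12X-\frac9{22}g$. This equals $\xi_1/11=W$ under $\pi^0$. Under $\pi^{\mathrm c}$, it is at most $\frac\alpha2\xi_2+(\frac1{11}-\frac\alpha2)\xi_1\le W$.

*Step 3: the three fixed priors.* Fix an admissible $M$ and a bidder, and put $\epsilon=\sup|U-U^*|$ over $[L,H]\times[0,1]$. For $s\in\{L,H,T\}$, let $o_s=\int_0^1o(s,r)\,dr$. Only labels of positive probability are used below, so the relevant integrals exist. Write $a_s=A_s(o_s)$, and let $W_s$ be the allocated score of $o_s$. Put
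$$
K=U(L,1)\ge0,\qquad J=U(H,0),\qquad D=[c-q(o_L)]+q(o_H).
$$
By (2.2),
$$
a_s=U(s,1)+\int_0^12r\,q(o(s,r))\,dr=U(s,0)+\int_0^1(2r-1)\,q(o(s,r))\,dr.
$$
Hence $a_L\ge K+c-2D$ and $a_H\ge J-D$. Define
$$
S_1=K+D-A_L^\flat(o_H),\qquad S_2=a_H-A_H^\flat(o_H),\qquad S_3=J-(K+c-2D).
$$
We use four groups of incentive constraints.

- Type $(L,1)$ can imitate prior $H$, so $S_1\ge0$ and $A_L^\natural(o_H)\le K+D$.
- Prior $H$ can use plan $\flat$, so $S_2\ge0$.
- Type $(H,0)$ can imitate prior $L$, so $S_3\ge J-a_L\ge g(o_L)/4\ge0$.
- Prior $T$ can imitate prior $H$, so $a_T\ge A_T(o_H)-D$.

In particular, $a_H\ge K+c+S_3-3D$.

These quantities control $\epsilon$. At all four corners of $[L,H]\times[0,1]$ we have $U\le U^*+K+S_3$. The function $U^*$ is affine on each of the two triangles cut by its threshold line, so convexity extends this bound to the rectangle. From below, (2.1) gives
$$
\begin{aligned}
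U(s,r)&\ge A_s(o_L)-rc\ge c(1-r)-2D,\\
U(s,r)&\ge(1-\sigma)A_L^\flat(o_H)+\sigma A_H^\flat(o_H)-D\ge c\sigma-S_1-S_2-4D.
\end{aligned}
$$
Consequently,
$$
\epsilon\le K+S_1+S_2+S_3+4D.\tag{A.6}
$$

The expected payment collected from the three fixed priors is $\lambda P$, where
$$
P=[LX(o_L)-a_L]+[HX(o_H)-a_H]+2[TX(o_T)-a_T].
$$
By (A.4), $LX(o_L)\le W_L+2S_3$. By (A.5),
$$
HX(o_H)-a_H-2A_T(o_H)\le W_H-\tfrac{37}{11}a_H+\tfrac4{11}(K+D)-\tfrac1{11}S_1-\tfrac3{22}S_2.
$$
Substitute the lower bounds on $a_L$, $a_H$ and $a_T$, and then use (A.6):
$$
\begin{aligned}
P&\le W_L+W_H+2W_T-\tfrac{48}{11}c-4K-\tfrac1{11}S_1-\tfrac3{22}S_2-\tfrac{15}{11}S_3+\tfrac{159}{11}D\\
&\le W_L+W_H+2W_T-\tfrac{48}{11}c-\tfrac1{11}\epsilon+15D.
\end{aligned}\tag{A.7}
$$
Under $M^*$ we have $a_L=a_H=c$, $a_T=A_T(o_H)$ and $A_L^\flat(o_H)=A_L^\natural(o_H)=S_2=Z(o_L)=0$, and (A.5) is an equality. So $M^*$ attains (A.7) with $\epsilon=D=0$.

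*Step 4: intermediate priors.* Fix $s\in\mathcal T$. Under $M^*$,
$$
(q^*,A^*,g^*,Z^*)=\begin{cases}(c,\ c,\ 0,\ 0),&r\le r_s,\\(0,\ c\sigma,\ 4c,\ 6c),&r>r_s.\end{cases}
$$
For the contract $o(s,r)$ of $M$, put $d(r)=|q-q^*|$ and $e(r)=2\epsilon+d(r)$. Since $0\le q\le c$, formula (2.2) gives
$$
\int_0^{r_s}d(r)\,dr\le2\epsilon,\qquad\int_{r_s}^1d(r)\,dr\le2\epsilon,\qquad\int_0^1e(r)\,dr\le6\epsilon.\tag{A.8}
$$
Also $A_s=U+rq\ge A^*-\epsilon-d$.

Type $(H,0)$ can take this contract, so $A_s+(H-s)g\le c+\epsilon$. Since $H-s=(1-\sigma)/4\ge1/12$, it follows that $g\le g^*+12e$. For $r\le r_s$, (A.4) now gives $Z\le24e$. For $r>r_s$, the constraint of type $(L,1)$ gives $A_L^\flat\le\epsilon+d$. Using $A_L=A_s-\sigma g/4$ in (A.4),
$$
Z\le\tfrac{3+\sigma}{2}\,g+2(A_L^\flat-A_s)\le6c+28e.
$$
In both cases the expected payment is at most $W+sZ^*-A^*+15e$.

Combine this with (A.7) and (A.8), and sum over bidders. Let $\mathcal W(M)$ denote the total expected allocated score. Then
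$$
\operatorname{Rev}(M)-\operatorname{Rev}(M^*)\le\mathcal W(M)-\mathcal W(M^*)+\sum_i\Big[15\lambda D_i-\Big(\frac{\lambda}{11}-90\mu\Big)\epsilon_i\Big].\tag{A.9}
$$

*Step 5: experiment assignments.* Given types and experiments, the allocated score is at most $\Gamma=E\max\{\varphi_1,\varphi_2\}$, with equality under $M^*$. Let $\mathcal A$ be the event that a bidder with prior $L$ or $H$ receives an experiment different from the one in $M^*$. Let $\mathcal B$ be the event that an intermediate bidder with $r>r_s$ receives $\pi^{\mathrm c}$. We show that outside $\mathcal B$, the value of $\Gamma$ is at most its value under $M^*$, and is smaller by at least $\alpha/16$ on $\mathcal A$.

If some prior is below $H$, that bidder's score is $0$ or $1$. Hence
$$
\Gamma=1-(1-E\varphi_1)(1-E\varphi_2).
$$
At prior $T$, the mean score is always $3/4$. At prior $H$, it is $1/8$ under $\pi^{\mathrm f}$ and at most $1/11+\alpha$ otherwise. At lower priors, it is $\alpha s$ under $\pi^{\mathrm c}$ and zero otherwise. Outside $\mathcal B$, no mean score exceeds its value under $M^*$, and on $\mathcal A$ one of them falls by at least $\alpha/4$. Each factor $1-E\varphi_i$ is at least $1/4$, which proves the claim in this case.

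If both priors lie in $\{H,T\}$, the values of $\Gamma$ are
$$
\begin{array}{c|cccc}
&(\pi^{\mathrm f},\pi^{\mathrm f})&(\pi^{\mathrm f},\pi^0)&(\pi^0,\pi^{\mathrm f})&(\pi^0,\pi^0)\\\hline
(H,H)&5/24&49/264&49/264&1/11\\
(H,T)&73/96&3/4&25/33&3/4\\
(T,T)&27/32&13/16&13/16&3/4
\end{array}
$$
The first column exceeds the others by at least $1/352$. Replacing $\pi^0$ by $\pi^{\mathrm c}$ raises a score only after a certificate, so such replacements add at most $2\alpha$. Since $1/352-2\alpha>\alpha/16$, the claim follows.

We have $\Pr(\mathcal A)\ge\lambda\max_iD_i/c$. By (A.8), $\Pr(\mathcal B)\le\sum_i2\mu\epsilon_i/c$. Because $0\le\Gamma\le1$,
$$
\mathcal W(M)-\mathcal W(M^*)\le-\frac{\alpha}{16}\Pr(\mathcal A)+2\Pr(\mathcal B)\le\sum_i\Big[-\frac{\alpha\lambda}{32c}D_i+\frac{4\mu}{c}\epsilon_i\Big].
$$
Our parameters satisfy $\alpha/(32c)>15$ and $\lambda/11-90\mu-4\mu/c>1/60$. Substitution in (A.9) shows that $M^*$ is optimal and proves the stated inequality. $\square$

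### A.3 Convex utilities with common cells

*Proof of Lemma 1.* (a) Let $d$ be the distance from $1-\sigma$ to the nearest endpoint. Take the second difference in $r$ with step $d$ at $1-\sigma$. It equals $0$ for $u(\sigma,\cdot)$ and $d$ for $\max\{1-r,\sigma\}$. Hence $d\le4\eta$.

(b) Choose $\sigma_0<\dots<\sigma_{2m}$ in $\Sigma$. Let $x_{jk}$ be the $\sigma$-slope of the minorant for $\sigma_j$ and cell $k$. Comparing with the points $\sigma_j\pm1/3$ gives $-6\eta\le x_{jk}\le1+6\eta$. The quotient
$$
Q_j(r)=\frac{u(\sigma_{j+1},r)-u(\sigma_j,r)}{\sigma_{j+1}-\sigma_j}
$$
lies between $x_{jk}$ and $x_{j+1,k}$ on the closed cell $k$. The target function equals $1$ at $r=0$ and $\sigma$ at $r=1$, so convexity gives $Q_j(0)\le6\eta$ and $Q_j(1)\ge1-6\eta$. Therefore
$$
1-12\eta\le\sum_k(x_{j+1,k}-x_{jk}).
$$
Summing over $j$ gives $2m(1-12\eta)\le m(1+12\eta)$, so $\eta\ge1/36$.

(c) We may assume $\eta\le1/96$ and $\Phi'>0$. Put $w=8\eta+2\delta\le1/6$ and
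$$
v(\sigma,z)=u(\sigma,z+1-\sigma)-\sigma\qquad\text{on }[\tfrac16,\tfrac56]\times[-\tfrac16,\tfrac16].
$$
This function is convex and lies within $\eta$ of $\max\{-z,0\}$.

List $\Sigma$ in increasing order and put $v_j=v(\sigma_j,\cdot)$. Each $v_j$ is affine between consecutive points of the lattice $\Lambda_j=\sigma_j+\delta\mathbb Z$. Let $y_j(z)$ be the $\sigma$-slope of the corresponding minorant of $v$. It is constant between those lattice points, and comparison with $\sigma_j\pm1/6$ gives $|y_j|\le12\eta$. Comparing $v_j(0)$ with $v_j(\pm8\eta)$ gives
$$
v_j'\le-\tfrac34\ \text{ for }z<-8\eta,\qquad v_j'\ge-\tfrac14\ \text{ for }z>8\eta.\tag{A.10}
$$
These bounds are immediate if $\eta=0$.

Fix a gap $h=\sigma_{j+1}-\sigma_j$ and put $Q=(v_{j+1}-v_j)/h$. The minorants give $y_j\le Q\le y_{j+1}$. On an interval $J$ between consecutive points of $\Lambda_j\cup\Lambda_{j+1}$, the function $Q$ is affine while $y_j$ and $y_{j+1}$ are constant. Thus
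$$
\int_J(y_{j+1}-y_j)\,dz\ge|J|^2\,|Q'_J|,\tag{A.11}
$$
where $Q'_J$ is the slope of $Q$ on $J$. We claim that every nonresonant gap satisfies
$$
\int_{-w}^w(y_{j+1}-y_j)\,dz\ge\frac{\delta}{128}\min\{1,\delta/h\}.\tag{A.12}
$$

Suppose first that $h\ge\delta/8$. The two lattices are then disjoint, and every $J$ has length at least $\delta/8$. By (A.10), each of $v_j'$ and $v_{j+1}'$ has jumps totaling at least $1/2$ in $[-8\eta,8\eta]$. These jumps occur at different points, so the absolute jumps of $Q'$ there total at least $1/h$. The adjacent intervals lie in $[-w,w]$, and each borders at most two jumps. Hence $\sum_J|Q'_J|\ge1/(2h)$ over these intervals, and (A.11) gives (A.12).

Suppose next that $h<\delta/8$, and put
$$
\widetilde Q(z)=\frac{v_{j+1}(z+h)-v_j(z)}{h}=Q(z)+\frac{v_{j+1}(z+h)-v_{j+1}(z)}{h}.
$$
This function is continuous. On each cell $[p,p+\delta]$ of $\Lambda_j$, it is affine with slope $Q'_J$, where $J=[p+h,p+\delta]$. By (A.10) and $|Q|\le12\eta$,
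$$
\widetilde Q(8\eta)-\widetilde Q(-8\eta-h)\ge\tfrac12-24\eta\ge\tfrac14.
$$
So $\sum_J\delta|Q'_J|\ge1/4$ over the cells meeting $[-8\eta-h,8\eta]$, all of which lie in $[-w,w]$. Since $|J|\ge7\delta/8$, (A.11) again gives (A.12).

Now sum over all gaps, using $y_{j+1}\ge y_j$ for the resonant ones. The sum telescopes, and $|y_j|\le12\eta$ yields
$$
48\eta(8\eta+2\delta)\ge\delta\Phi'/128.
$$
Put $B=\sqrt{\delta\Phi'}$. Since $\Phi'>0$ implies $\Phi'\ge\delta$, we have $B\ge\delta$. Either $\eta\ge B$, or $480\eta B\ge B^2/128$. In both cases $\eta\ge10^{-5}B$. $\square$

### A.4 Revenue lower bounds

Take a category mechanism $M$ in $\mathcal E(G)$. Put $u(\sigma,r)=U_1((1+\sigma)/4,r)/c$ and $\Sigma=\{4s-1:s\in\mathcal T\}$. The payoff from a fixed category report with truthful signal reporting is affine in the true type. It is a minorant of $U_1$ and equals $U_1$ on the reported prior and cell, including the cell's endpoints by continuity in $r$. Lemma 1 therefore applies, and Proposition 1 gives
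$$
R^*-\operatorname{Rev}(M)\ge c\eta/60.\tag{A.13}
$$

*Proof of Theorem 2.* For (ii), $\Sigma=\{1/2\}$ and $m$ is odd, so Lemma 1(a) gives $\eta\ge1/(8m)$. Apply (A.13).

For (i), we first show that each gap $h\le1/3$ of $\Sigma$ is nonresonant for at least a quarter of the integers $m\in[m_0,3m_0)$. If $m_0h<1/4$, then $mh<3/4$ for all of them. Otherwise let $k\le m_0$ be the least integer with $kh\ge1/4$, so that $kh\le1/2$. For each $m\in[m_0,2m_0)$, one of $mh$ and $(m+k)h$ is at distance at least $1/8$ from the integers. Each integer belongs to at most two of the pairs $\{m,m+k\}$, which proves the assertion.

Average over $m$, giving gap $h$ the weight $\min\{1,1/(m_0h)\}$. This weight is between one and three times $\min\{1,1/(mh)\}$. Hence some $m$ has $\Phi'\ge\Phi_{1/m}(\Sigma)/12$.

The three gaps of $\mathcal S$ that involve a fixed prior are at least as long as every gap of $\mathcal T$. Therefore
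$$
\Phi_{1/m}(\mathcal S)\le4\Phi_{1/m}(\mathcal T)\le16\Phi_{1/m}(\Sigma)\le192\,\Phi'.
$$
Lemma 1(c) and (A.13) complete the proof. $\square$

*Proof of Corollary 1.* The upper bounds follow from Theorem 1 and $R^*\le1$, using $\Phi_\delta\le N$ in (i) and $\Phi_\delta\le\delta/h^2$ in (ii). For the lower bounds we may assume $m\ge24$, because $R_m\le R_{24m}$. Put $\delta=1/m$.

For (i), choose $\Sigma$ with $N-3$ points and all gaps smaller than $\delta/8$. Then $\Phi'=N-4\ge N/5$.

For (ii), there is a nonresonant $h'\in[4h,6h]$. Indeed, if $4h$ is resonant, then $4h>7\delta/8$, and an increase of at most $\delta/4<2h$ makes it nonresonant. Place points at spacing $h'$ across $[1/3,2/3]$. The corresponding priors are at least $h$ apart and give $\lfloor1/(3h')\rfloor\ge1/(36h)$ gaps. Thus
$$
\Phi'\ge\frac1{36h}\min\Big\{1,\frac{\delta}{6h}\Big\}.
$$
In both cases, apply Lemma 1(c) and (A.13). $\square$

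*Proof of Theorem 3.* If $|\mathcal T|\le m-1$, choose a partition whose endpoints include $2-4s$ for every $s\in\mathcal T$. Then $M^*$ is a category mechanism. If $|\mathcal T|\ge2m+1$, Lemma 1(b) and (A.13) give a loss of at least $c/2160$. $\square$

## Supplementary Appendix

### S.1 Revenue bounds for the two-experiment illustration

*Proof of Proposition 2.* Write $c=e^{-\beta}$ and $s_0=e^{-2\beta}$. Fix a category mechanism, a bidder and a cell $I$. Let $q(s)$ be the expected base learning cost of the contract for prior $s$ in this cell. Let $g(s)$ be the slope of that contract's gross payoff in the true prior, under truthful signal reporting.

For $s<s'$ and $r\in I$, incentive compatibility gives
$$
g(s)\le\frac{U(s',r)-U(s,r)}{s'-s}\le g(s').
$$
Comparing the two ends of the cell,
$$
|I|\,|q(s')-q(s)|\le(s'-s)\,[g(s')-g(s)].
$$
Sum this inequality over a subdivision of $[s,s']$ into $p$ equal parts. The right side becomes $(s'-s)[g(s')-g(s)]/p$, which tends to zero. Hence the probability of learning is a function $\gamma(r)$ of the cost cell alone.

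Let $x(s)$ be the probability of remaining uninformed and winning. The two signal-report constraints imply that the informed branch contributes between $0$ and $\gamma$ to $g(s)$. Hence $x(s)\le g(s)\le1$, and the bidder's expected payment is at most
$$
[s\,g(s)-U(s,r)]+\gamma(r)(s-rc).
$$

For fixed $r$, the bracket is the payment in an incentive-compatible, individually rational sale to one buyer with value $s$ and allocation rule $g$. Its expectation is at most the best posted-price revenue [Myerson 1981], which is $s_0$. Since $E[s]\le(2\beta+1)s_0$, the second term has expectation at most
$$
\int_0^1(E[s]-rc)_+\,dr\le\frac{E[s]^2}{2c}\le\tfrac12(2\beta+1)^2e^{-\beta}s_0\le s_0
$$
for $\beta\ge4$. Summing over the two bidders gives $R(\mathcal I)\le4s_0$.

Now exclude bidder 2. Offer bidder 1 a choice between the null contract and learning her value with the right to buy at price $1/2$. This is admissible, and she learns whenever $s/2\ge rc$. Therefore
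$$
R^*\ge\tfrac12E[s\,\mathbf 1\{s\ge2c\}]=\tfrac12s_0(\beta+1-\ln4)\ge\beta s_0/4.
$$
The two bounds give $R(\mathcal I)\le(16/\beta)R^*$. $\square$
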